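\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\msc}{m_{\mathrm{sc}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Mean-field exchangeable random matrices: the semi-circle law implies energy-averaged Wigner--Dyson statistics and Porter--Thomas eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
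Proofs of local universality for random matrices normally start from the independence of the matrix elements, or from quantitative control of their correlations. We show that in a large class of ensembles it is enough to know the mean eigenvalue density. We consider real symmetric matrices whose elements are an arbitrary, size-dependent function of independent variables attached to vertices and edges, with second moment $1/N$ and a negligible diagonal. Suppose that the squared elements are spread evenly between macroscopic sets of vertices, which we call the mean-field condition. Then the semi-circle law holds if and only if, at a random bulk energy, the eigenvalues have the local statistics of the Gaussian Orthogonal Ensemble (GOE) and the eigenvector intensities follow the Porter--Thomas law. No rate of convergence and no higher moment is assumed. For graphs obtained by sampling vertices independently from any graph of edge density bounded away from $0$ and $1$, the mean-field condition can be dropped. Without that condition, we also prove that the smoothed macroscopic eigenvalue compressibility vanishes exactly when the smoothed local density of states becomes uniform across sites.
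\end{abstract}

\maketitle

The spectrum of a large random matrix can be examined at two very different resolutions. On the scale of the whole spectrum one sees the mean eigenvalue density, of which Wigner's semi-circle law is the best-known example \cite{wigner}. On the scale of the level spacing one sees Wigner--Dyson statistics \cite{mehta}, which describe nuclear resonances \cite{haq} and chaotic billiards \cite{bgs}. The density is usually easy to compute. The local statistics are far more delicate, and in general cannot be inferred from it. A diagonal matrix, for instance, can have a semi-circular density and Poisson statistics.

Proofs of Wigner--Dyson statistics have therefore used detailed information about the ensemble. They cover independent elements \cite{taovu,eyy}, including those with only $2+\epsilon$ moments \cite{aggarwal}, as well as sparse graphs \cite{hly} and elements with decaying correlations \cite{eks}. Recently, Bourgade and Huang showed that the limiting point process is characterised by its loop equations \cite{bh}. Bulk universality has also been established for random regular graphs \cite{hhw,openai} and for Erd\H{o}s--R\'enyi graphs of diverging mean degree \cite{er}.

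A different question was raised by Baron \cite{baron}: among all the ways in which an ensemble can depart from the GOE, which ones matter? His first-order diagrammatic calculation singled out three classes, namely a large fourth moment, heterogeneity, and cyclic correlations. All three deform the semi-circle. The first two also produce a non-zero eigenvalue compressibility, as had been found for sparse graphs \cite{metz}, and he associated this with non-ergodic eigenvectors. The calculation takes all other joint statistics of the elements to be negligible, and it does not reach the scale of the level spacing.

In this letter, we address the question without perturbation theory, for ensembles in which all vertices are treated alike and disjoint sets of vertices are independent. We prove that the semi-circle law rules out all three classes. We then prove that in a mean-field ensemble nothing else can go wrong, even at the scale of single levels. The semi-circle law is thus \emph{equivalent} to energy-averaged GOE statistics for such ensembles. To our knowledge, no earlier result deduces local statistics from the global law in this way. Separately, we show that the macroscopic compressibility detects a non-uniform local density of states, and nothing else. The proofs are in the Supplemental Material (SM).

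\textit{Exchangeable ensembles and their parameters}---
Let $U_i$ and $U_{ij}=U_{ji}$, for distinct $i,j\geq 0$, be independent and uniform on $[0,1]$. We study the real symmetric matrix $H=(a_{ij})_{i,j=1}^N$ with
\begin{align}
a_{ij}=\frac{k_{ij}}{\sqrt N},\qquad k_{ij}=F_N(U_i,U_j,U_{ij}),\qquad a_{ii}=D_N(U_i). \label{model}
\end{align}
The measurable functions $F_N$ and $D_N$ may depend on $N$ in any way, and $F_N$ is symmetric in its first two arguments. Our standing assumptions are
\begin{align}
\E k_{12}^2=1,\qquad \E a_{11}^2\to0 . \label{norm}
\end{align}
We call this an \emph{exchangeable ensemble}. By the Aldous--Hoover theorem \cite{aldous,dj}, every infinite symmetric array that is invariant in law under relabelling, and whose sub-arrays on disjoint vertex sets are independent, has the form (\ref{model}). Examples are Wigner matrices, Erd\H{o}s--R\'enyi and Chung--Lu graphs, kernel matrices \cite{cheng}, and graphs sampled from a fixed large graph. In the last two cases $F_N$ does not depend on $U_{ij}$, so there is no independent randomness in the individual elements.

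The three classes of deviation are measured by
\begin{align}
\alpha_4=N\,\E a_{12}^4,\qquad \alpha_{\rm het}=N^2\,\E a_{12}^2a_{13}^2-1,\qquad \alpha_\square=N^3\,\E a_{12}a_{23}a_{34}a_{41}.
\end{align}
The first two are those of Ref.~\cite{baron}. The third replaces the triangle parameter $\alpha_{\rm cyc}=N^2\E a_{12}a_{23}a_{31}$ used there, and controls it through $\alpha_{\rm cyc}^2\leq\alpha_\square$ (SM Section \ref{sec:rest}).

Since we assume only two moments, we need robust versions of these parameters. Add a vertex $0$, and consider the second-moment matrix of its row,
\begin{align}
\cC_{ij}=\E\left[k_{0i}k_{0j}\mid U_1,\dots,U_N\right],\qquad 1\leq i,j\leq N .
\end{align}
One has $\alpha_{\rm het}=\E(\cC_{11}-1)^2$ and $\alpha_\square=N\,\E\,\cC_{12}^2$. Thus all three parameters are non-negative, heterogeneity sits on the diagonal of $\cC-\Id$, and cyclic correlations sit off the diagonal.

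Finally, we call the ensemble \emph{mean-field} if
\begin{align}
\epsilon_{\rm mf}=\sup_{A,B\subset[0,1]}\left|\E\left[(k_{12}^2-1)\,\mathbf 1(U_1\in A,\;U_2\in B)\right]\right|\to0 . \label{mf}
\end{align}
This holds automatically for i.i.d. elements, and for any ensemble with $k_{ij}=\pm1$. Some condition of this kind is needed for level repulsion, since two uncoupled Wigner blocks of nearly equal size also obey the semi-circle law.

\textit{The GOE limit}---
Let $\lambda_\nu$ and $\psi^{(\nu)}$ be the eigenvalues and orthonormal eigenvectors of $H$, and let $\rho_{\rm sc}(E)=\sqrt{4-E^2}/(2\pi)$. Given a compact interval $I\subset(-2,2)$ of positive length, choose $E$ uniformly in $I$, independently of $H$. We record the levels near $E$, and their intensities at one site, in the pair of random measures
\begin{align}
\Xi_N=\Big(\sum_\nu\delta_{x_\nu},\;\sum_\nu N|\psi_1^{(\nu)}|^2\,\delta_{x_\nu}\Big),\qquad x_\nu=\pi N\rho_{\rm sc}(E)(\lambda_\nu-E).
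\end{align}
For the GOE, $\Xi_N$ converges in law, in the vague topology, to $\Xi_{\rm GOE}=(\sum_x\delta_x,\sum_xW_x\delta_x)$. Here $x$ runs over the $\mathrm{Sine}_1$ process of intensity $1/\pi$, and the $W_x$ are squares of independent standard Gaussians, independent of the points. These are the Wigner--Dyson and Porter--Thomas laws.

\textit{From the global law to the level spacing}---
Our main result is the following.

\begin{theorem}\label{thm:main}
For an exchangeable ensemble, consider the following statements as $N\to\infty$.
\begin{itemize}
\item[(A)] The mean eigenvalue distribution $N^{-1}\E\sum_\nu\delta_{\lambda_\nu}$ converges weakly to $\rho_{\rm sc}$.
\item[(B)] $\E[k_{12}^2\,\mathbf 1(|k_{12}|>\epsilon\sqrt N)]\to0$ for every $\epsilon>0$, and $N^{-1}\E\tr|\cC-\Id|\to0$.
\item[(C)] For every interval $I$ as above, $\Xi_N$ converges in law to $\Xi_{\rm GOE}$.
\end{itemize}
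Then (C) implies (A), and (A) implies (B). If the ensemble is mean-field, the three statements are equivalent.
\end{theorem}

Statement (B) is the robust form of $\alpha_4,\alpha_{\rm het},\alpha_\square\to0$, and it follows from these limits. It concerns only the size of single elements and the pair correlations within a row. Nothing is assumed about the higher joint statistics of the elements.

The convergence in (A) may be arbitrarily slow, and this is the main difficulty. About $\log N$ dyadic scales separate the width of the spectrum from the level spacing, so one cannot afford an error $o(1)$ at each scale. Two ideas overcome this.

First, we show that the row of a new vertex is nearly Gaussian along essentially every direction whose components are $O(N^{-1/2})$, simultaneously (SM Section \ref{sec:rows}). In a Lindeberg argument we skip the coordinates that misbehave. Having to skip a positive fraction of them is super-exponentially unlikely, which pays for a union bound over directions.

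Second, we let the spectral parameter follow a Brownian path, and stop it when the resolvent first deviates from the semi-circle by a small fixed amount (SM Section \ref{sec:local}). The Gaussian property is used only at the two ends of the path. Optional stopping shows that exceptional sites carry no spectral weight at the final point, and hence that there was no deviation after all. Errors therefore never accumulate. One integration by parts then gives the loop equations of Ref.~\cite{bh} (SM Section \ref{sec:micro}).

\textit{Long-range correlations and the local density of states}---
We now drop the mean-field condition and allow any of the three classes to be present. Write $G(z)=(H-z)^{-1}$, and fix $z_\pm=E\pm\ell/2+i\eta$ with $E\in\mathbb R$ and $\ell,\eta>0$. Taking arguments in $(0,\pi)$, define
\begin{align}
\cI=\frac1\pi\sum_\nu\left[\arg\frac1{\lambda_\nu-z_+}-\arg\frac1{\lambda_\nu-z_-}\right],\qquad \vartheta_i=\frac{\arg G_{ii}(z_+)-\arg G_{ii}(z_-)}{\pi}.
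\end{align}
Thus $\cI$ counts the eigenvalues in an interval of length $\ell$, each being broadened to a Lorentzian of width $\eta$. Its mean is of order $N$, and $\chi=\Var\cI/\E\,\cI$ is the smoothed compressibility. The variable $\vartheta_i$ depends only on the local density of states at site $i$.

\begin{theorem}\label{thm:long}
For every exchangeable ensemble and fixed $E,\ell,\eta$,
\begin{align}
\frac{(\Var\vartheta_1)^2}{1+4\eta^{-2}}-o(1)\;\leq\;\frac{\Var\cI}{N}\;\leq\;\Var\vartheta_1 . \label{twosided}
\end{align}
Moreover, $\chi\to0$ for all $E,\ell,\eta$ if and only if, for every $z$ with $\im z>0$,
\begin{align}
\frac1N\sum_i\E\left(\im G_{ii}(z)-\frac1N\im\tr G(z)\right)^2\to0 . \label{uniform}
\end{align}
\end{theorem}

The quantity in Eq.~(\ref{uniform}) is a smoothed version of the correlator $K_c$ of Ref.~\cite{baron}, where it was found to appear together with $\chi$ at first order. Theorem \ref{thm:long} shows that this is exact. A non-zero $\chi$ means that the eigenvectors in some energy range systematically favour some sites over others. The theorem establishes non-ergodicity in this sense only, and makes no claim about power-law tails or multifractality.

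\textit{Further consequences}---
For dense graphs, the mean-field condition follows from the semi-circle law.

\begin{corollary}\label{cor:graph}
For each $N$, take any finite graph in which two independent uniform vertices are adjacent with probability $p=p_N\in[c,1-c]$, where $c>0$ is fixed. Sample $N$ vertices uniformly with replacement, and let $A_{ij}$ indicate whether the $i$th and $j$th are adjacent. Put $k_{ij}=(A_{ij}-p)/\sqrt{p(1-p)}$ and $a_{ii}=0$. Then (A), (B) and (C) are equivalent.
\end{corollary}

Because Theorem \ref{thm:main} needs no rate, it also applies when $N\to\infty$ is taken first and the non-Gaussianity is sent to zero afterwards. This is the order of limits in Ref.~\cite{baron}.

\begin{corollary}\label{cor:four}
Fix $I$ and a metric for convergence in law. For each $\epsilon>0$ there is a $\delta>0$ with the following property. If $H$ has the form (\ref{model}), with $\E k_{12}^2=1$ and zero diagonal, and if
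\begin{align*}
N\geq1/\delta,\qquad\epsilon_{\rm mf}\leq\delta,\qquad N^{-1}\E\tr H^4\leq2+\delta,
\end{align*}
then the law of $\Xi_N$ is within $\epsilon$ of that of $\Xi_{\rm GOE}$.
\end{corollary}

In a mean-field ensemble, then, a single moment of the spectrum controls the distance to GOE statistics. The statement is similar in spirit to the four-cycle criterion for quasi-random graphs \cite{cgw} and to the fourth-moment theorem for Gaussian chaos \cite{np}.

\textit{Conclusion}---
For mean-field exchangeable ensembles, we have shown that the semi-circle law, the absence of the three classes of non-Gaussianity, and energy-averaged GOE statistics are one and the same property. For all exchangeable ensembles, long-range correlations of order $1/N$ are equivalent to a non-uniform local density of states.

Our local statement concerns convergence in law at a random energy. For particular ensembles, several of the works cited above give more, such as convergence at a fixed energy. We have also not shown that the local statistics remain exactly those of the GOE when the $\alpha$-parameters are fixed and non-zero, as the numerics of Ref.~\cite{baron} suggest. It would be interesting to know whether, in mean-field ensembles, the vanishing of $\chi$ can replace the semi-circle law as the hypothesis.

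\clearpage
\begin{center}{\large\bf --- Supplemental Material ---}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section{General method}

\subsection{The extra vertex}

Let $\cF$ be generated by the variables $U_i,U_{ij}$ with $1\leq i,j\leq N$. Let $\E_0$ and $\PP_0$ denote integration over the variables $U_0,(U_{0j})_{j\geq1}$ of the extra vertex only, and let $\|\cdot\|_0$ be the norm of $L^2(\PP_0)$. We write $k_j=k_{0j}$ and $k=(k_1,\dots,k_N)$, so that $\cC$ is the Gram matrix of the $k_j$ in $L^2(\PP_0)$. The Euclidean norm is $|\cdot|$. Convergence of random variables is in probability unless stated otherwise. All arguments apply equally along a subsequence of values of $N$.

Let $H^+$ be the matrix $(a_{ij})_{i,j=0}^N$ and $G^+$ its resolvent. Put
\begin{align*}
m=N^{-1}\tr G,\qquad \sigma=N^{-1}k^TGk-a_{00},\qquad g=G^+_{00}.
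\end{align*}
The Schur complement formula and the identity $g=\det(H-z)/\det(H^+-z)$ give
\begin{align}
g=-\frac1{z+\sigma},\qquad \tr G^+-\tr G=\frac{g'}{g}. \label{schur}
\end{align}
The Stieltjes transform $\msc$ of $\rho_{\rm sc}$ satisfies $|\msc|\leq1$, and for any $u\in\mathbb C$,
\begin{align}
u^2+zu+1=(u-\msc)(u+z+\msc). \label{stab}
\end{align}

The functions $m,\sigma,g,G_{jj}$ are Nevanlinna functions: they are holomorphic on the upper half-plane, with non-negative imaginary part. Any such function has the form
\begin{align*}
f(z)=b+cz+\int\left(\frac1{x-z}-\frac{x}{1+x^2}\right)\mu_f(dx),\qquad b\in\mathbb R,\quad c\geq0,
\end{align*}
and we extend it by $f(\bar z)=\overline{f(z)}$. We use the following standard consequences. The values $|f(z')|$ and $\im f(z')$ are at most $C(z,z')$ times $|f(z)|$ and $\im f(z)$ respectively. The functions with $|f(z)|\leq C$ at a given point form a compact set for locally uniform convergence, and this convergence implies vague convergence of $\mu_f$. Finally, with
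\begin{align*}
\cD f(z,z')=\partial_{z'}\frac{f(z)-f(z')}{z-z'}=\int\frac{\mu_f(dx)}{(x-z)(x-z')^2},
\end{align*}
one has
\begin{align}
|f'(z)|\leq\frac{|\im f(z)|}{|\im z|},\qquad|\cD f(z,z')|\leq\frac{|\im f(z')|}{|\im z|\,|\im z'|}. \label{nev}
\end{align}

The next lemma says that the extra vertex is representative of the existing ones. It holds for every exchangeable ensemble.

\begin{lemma}\label{lem:site}
For real $\phi\in C_c^1(\mathbb C)$, let $\Delta_\phi(z)=N^{-1}\sum_j\phi(G_{jj}(z))-\E_0\phi(g(z))$. Then $\E\Delta_\phi(z)^2\leq C_\phi(1+1/\eta)/N$, where $\eta=\im z$.
\end{lemma}

\begin{proof}
A superscript $(l)$ denotes deletion of vertex $l$. From $G_{jj}-G_{jj}^{(l)}=G_{jl}^2/G_{ll}$ and $\sum_j|G_{jl}|^2=\im G_{ll}/\eta$, we get
\begin{align}
\sum_{j\neq l}|G_{jj}-G_{jj}^{(l)}|\leq1/\eta \label{delete}
\end{align}
for any real symmetric matrix. By exchangeability, deleting one or two vertices therefore changes any remaining diagonal entry by $O(1/N\eta)$ in $L^1$.

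For $i=0,1,2$, let $g_i$ be the $(i,i)$ resolvent entry of the matrix on the vertices $\{i,3,\dots,N\}$. Given the variables attached to $\{3,\dots,N\}$, these are i.i.d. Hence $\phi(g_1)-\E_0\phi(g_0)$ and $\phi(g_2)-\E_0\phi(g_0)$ are orthogonal. Replacing $g_0,g_1,g_2$ by $g,G_{11},G_{22}$ shows that the off-diagonal terms of $\E\Delta_\phi^2$ contribute $O(1/N\eta)$. The diagonal terms contribute $O(1/N)$.
\end{proof}

\subsection{Quoted results}

Besides textbook facts, we use two results.

\medskip\noindent\textbf{Loop equations} (Ref.~\cite{bh}, Theorem 1.5 with $\beta=1$). \emph{Let $s$ be a random Nevanlinna function such that $\mu_s$ is a locally finite sum of unit point masses and each $s(w)$ has moments of all orders. Suppose that for all $p\geq0$ and all non-real $w,w_1,\dots,w_p$,}
\begin{align}
\E\Big[\big(s(w)^2+1+s'(w)\big)\prod_{j=1}^ps(w_j)\Big]+2\sum_{l=1}^p\E\Big[\cD s(w,w_l)\prod_{j\neq l}s(w_j)\Big]=0. \label{loop}
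\end{align}
\emph{Then $\mu_s$ is the $\mathrm{Sine}_1$ process of intensity $1/\pi$.}

\medskip\noindent\textbf{Little Grothendieck theorem} \cite{pisier}. \emph{If $Y$ is a linear map from $(\mathbb R^N,\|\cdot\|_\infty)$ to a real Hilbert space, there is a probability vector $(q_j)$ such that $\|Yv\|^2\leq\frac\pi2\|Y\|^2\sum_jq_jv_j^2$ for all $v$.}

\section{The semi-circle law excludes the three classes}\label{sec:AB}

We prove that (A) implies (B). In this section, $\langle X\rangle=N^{-1}\E\tr X$.

Let $\hat H$ be obtained from $H$ by clipping its eigenvalues to $[-2,2]$. By (A), $\langle\hat H^2\rangle\to1$ and $\langle\hat H^4\rangle\to2$. By Eq.~(\ref{norm}), $\langle(H-\hat H)^2\rangle\leq\langle H^2\rangle-\langle\hat H^2\rangle\to0$. In particular $\E\hat H_{11}^2\to0$. Let $B=(b_{ij})$ be $\hat H$ with its diagonal removed. Its law is invariant under relabelling, and
\begin{align*}
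\|B\|\leq4,\qquad\langle(H-B)^2\rangle\to0,\qquad\langle B^4\rangle\to2 .
\end{align*}
Put $p=N\E b_{12}^4$, $q=N^2\E b_{12}^2b_{13}^2$ and $r=N^3\E b_{12}b_{23}b_{34}b_{41}$. The first two are bounded, since $\sum_jb_{1j}^2\leq16$. Expanding $\langle B^4\rangle$ shows that $r$ is bounded too, and that
\begin{align}
p+2q+r\to2 . \label{pqr}
\end{align}

Take disjoint vertex sets $V_1,V_2,V_3$ of sizes $\lfloor N/2\rfloor,\lfloor N/4\rfloor,\lfloor N/4\rfloor$, with coordinate projections $P_1,P_2,P_3$. For $l=2,3$, define
\begin{align*}
B_l=4P_1BP_lBP_1,\qquad X_l=4P_1HP_lHP_1 .
\end{align*}
Counting terms gives $\langle B_l\rangle\to1/2$ and $\langle B_2B_3\rangle=q/2+r/4+o(1)$. With Eq.~(\ref{pqr}), this yields
\begin{align}
\langle(B_2-P_1)(B_3-P_1)\rangle=-p/4+o(1). \label{negative}
\end{align}

We now show that the left side is asymptotically non-negative. By Cauchy--Schwarz, $\langle|X_l-B_l|\rangle\to0$. Let $\hat X_l=\min(X_l,64)$ in the sense of functional calculus. Since $B_l\preceq64$, we have $\tr(X_l-\hat X_l)\leq\tr|X_l-B_l|$. Hence $\langle|\hat X_l-B_l|\rangle\to0$. As $\hat X_l$ and $B_l$ are bounded, we may replace $B_l$ by $\hat X_l$ in Eq.~(\ref{negative}).

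Given $(U_i)_{i\in V_1}$, the matrices $\hat X_2$ and $\hat X_3$ are i.i.d. Calling their conditional mean $\bar X$, we obtain
\begin{align*}
\langle(\bar X-P_1)^2\rangle+p/4\to0 .
\end{align*}
Both terms are non-negative, so both tend to zero.

For real $a,b$, one has $a^2\mathbf 1(|a|>\epsilon)\leq4(a-b)^2+16b^4/\epsilon^2$. Applied to $a_{12}$ and $b_{12}$, this turns $p\to0$ into the first half of (B).

The conditional mean of $X_2$ is $(4|V_2|/N)P_1\cC P_1$, and it differs from $\bar X$ by $o(1)$ in the norm $\langle|\cdot|\rangle$. Hence $\langle|P_1(\cC-\Id)P_1|\rangle\to0$. Let $\cC^{[n]}$ be the Gram matrix of $k_1,\dots,k_n$. For a fixed integer $L$, divide $LN$ indices into $O(L)$ groups of size at most $|V_1|/2$. Each of the resulting $O(L^2)$ blocks of $\cC^{[LN]}-\Id$ is distributed as a submatrix of $P_1(\cC-\Id)P_1$. Therefore
\begin{align}
\E\tr|\cC^{[LN]}-\Id|=o(N)\quad\text{for each fixed }L. \label{bigC}
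\end{align}
The case $L=1$ is the second half of (B). The same division into blocks shows that (B) implies Eq.~(\ref{bigC}).

\section{A new row is Gaussian along flat directions}\label{sec:rows}

\subsection{Removing low-rank structure and heavy columns}

Let $\kappa(u,u')=\E[k_{12}\mid U_1=u,U_2=u']$. We regard it as a self-adjoint operator on $L^2[0,1]$, with Hilbert--Schmidt norm at most $1$.

\begin{lemma}\label{lem:split}
Under (B), there is a spectral decomposition $\kappa=\kappa_0+\kappa_1$ with $\sqrt N\|\kappa_0\|_{\rm op}\to0$ and $\|\kappa_1\|_{\rm HS}\to0$.
\end{lemma}

\begin{proof}
Let $\kappa_1$ consist of the eigenvalues of modulus greater than $\epsilon/\sqrt N$. There are $d\leq N/\epsilon^2$ of them. Let $\Pi$ be the projection in $L^2(\PP_0)$ onto the corresponding eigenfunctions, evaluated at $U_0$. Then $\Pi k_j=\kappa_1(U_0,U_j)$. The sum $\sum_{j\leq LN}\|\Pi k_j\|_0^2$ is at most the sum of the $d$ largest eigenvalues of $\cC^{[LN]}$, and so at most $d+\tr|\cC^{[LN]}-\Id|$. Taking expectations and using Eq.~(\ref{bigC}), we find $\|\kappa_1\|_{\rm HS}^2\leq1/(L\epsilon^2)+o(1)$. As $L$ is arbitrary, $\|\kappa_1\|_{\rm HS}\to0$ for each fixed $\epsilon$. Now let $\epsilon$ tend to zero sufficiently slowly.
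\end{proof}

From here to the end of Section \ref{sec:micro}, we assume (B) and the mean-field condition. Put
\begin{align*}
y_j=k_j-\kappa_1(U_0,U_j),\qquad Y(v)=\sum_jv_jy_j .
\end{align*}
Then $\E y_j^2\leq1$ and $\E|y_j^2-k_j^2|\to0$. Let $h$ be any complex function of $U_0$ and $(U_{0l})_{l\neq j}$ with $|h|\leq1$. Averaging over $U_j$, we have, uniformly in $h$ and for each fixed $R$,
\begin{align}
\sqrt N\,\E\big|\E_0[hy_j]\big|\to0,\qquad\E\big|\E_0[h(y_j^2-1)]\big|\to0,\qquad\E\big[y_j^2\min(1,R|y_j|/\sqrt N)\big]\to0 . \label{three}
\end{align}
Indeed, $h$ may be replaced by $\bar h=\E_0[h\mid U_0]$. The first limit holds because $\E_0[hy_j]=(\kappa_0\bar h)(U_j)$. The second follows from Eq.~(\ref{mf}), since the supremum there controls the $L^\infty\to L^1$ norm of the kernel up to a constant. The third follows from the first half of (B). Taking $h=1$ shows that $\|y_j\|_0^2\to1$ in $L^1$.

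The next step is the column selection argument of Bourgain and Tzafriri \cite{bt}.

\begin{lemma}\label{lem:columns}
For each $\epsilon>0$ there is an $L$ such that, for large $N$ and with probability at least $1-\epsilon$, there is a set $T$ of at most $\epsilon N$ indices with $\|Y(v)\|_0\leq L|v|$ for all $v$ vanishing on $T$.
\end{lemma}

\begin{proof}
The norm of $Y$ on $(\mathbb R^N,\|\cdot\|_\infty)$ is $\|Y\|=\sup\sum_j|\E_0[hy_j]|$, the supremum being over real $h$ with $\|h\|_0\leq1$. The $y_j$ are independent random elements of $L^2(\PP_0)$. By symmetrisation and contraction \cite{lt}, with independent signs $\varepsilon_j$,
\begin{align*}
\E\|Y\|\leq\sup_h\sum_j\E\big|\E_0[hy_j]\big|+2\,\E\Big\|\sum_j\varepsilon_jy_j\Big\|_0 .
\end{align*}
The last term is at most $2\sqrt N$. To bound the first, write $y_j=\kappa_0(U_0,U_j)+n_j$. Here $n_j$ lies in the space of functions of $(U_0,U_{0j})$ with zero mean given $U_0$, and $\E\|n_j\|_0\leq1$. These spaces are mutually orthogonal. If $h_j$ is the projection of $h$ onto the $j$th, the first term is at most $N\|\kappa_0\|_{\rm op}+\sup_h\sum_j\|h_j\|_0\leq2\sqrt N$.

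Thus $\|Y\|\leq4\sqrt N/\epsilon$ with probability at least $1-\epsilon$. Apply the little Grothendieck theorem, and take $T=\{j:q_j>1/(\epsilon N)\}$ and $L^2=8\pi/\epsilon^3$.
\end{proof}

\subsection{A Lindeberg argument that skips coordinates}

For a vector $v$, let $v_J$ be its restriction to the index set $J$. Its \emph{flat part} $v^R$ is its restriction to $\{j:|v_j|\leq R/\sqrt N\}$.

\begin{lemma}\label{lem:skip}
Fix $R\geq1$ and $\delta>0$. With probability tending to one, the following holds for all $u\in\delta N^{-1/2}\mathbb Z^N$ with $|u|\leq R$. There is a set $J$ of at most $\delta N$ indices, all with $|u_j|\leq R/\sqrt N$, such that
\begin{align}
\left|\E_0e^{iY(u-u_J)}-e^{-|u^R-u_J|^2/2}\,\E_0e^{iY(u-u^R)}\right|\leq3\delta R^2. \label{skip}
\end{align}
\end{lemma}

\begin{proof}
Fix $u$. Reveal $U_j$ for the indices with $|u_j|>R/\sqrt N$, and start from $h=e^{iY(u-u^R)}$. Go through the other indices in increasing order, revealing $U_j$ at step $j$. Accept $j$ if
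\begin{align*}
\sqrt N\big|\E_0[hy_j]\big|\leq\delta,\qquad\big|\E_0[h(y_j^2-1)]\big|\leq\delta,\qquad\E_0\big[y_j^2\min(1,R|y_j|/\sqrt N)\big]\leq\delta,
\end{align*}
and in that case replace $h$ by $he^{iu_jy_j}$. Otherwise put $j$ in $J$ and leave $h$ unchanged.

Before step $j$, the function $h$ involves neither $U_j$ nor $U_{0j}$. By Eq.~(\ref{three}), the conditional probability of rejecting $j$ is at most some $p_N\to0$, which does not depend on $u$ or on the past. Hence $\PP(|J|>\delta N)\leq2^Np_N^{\delta N}$. There are at most $e^{C(R,\delta)N}$ vectors $u$, so with probability tending to one, $|J|\leq\delta N$ for all of them.

At an accepted step, the inequality $|e^{ix}-1-ix+x^2/2|\leq x^2\min(1,|x|)$ gives
\begin{align*}
\left|\E_0[he^{iu_jy_j}]-e^{-u_j^2/2}\,\E_0h\right|\leq\delta|u_j|/\sqrt N+\tfrac32\delta u_j^2+u_j^4 .
\end{align*}
These errors sum to at most $\delta R+\frac32\delta R^2+R^4/N$, which proves Eq.~(\ref{skip}) for large $N$.
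\end{proof}

\subsection{Linear and quadratic forms}

The vectors and matrices below may depend on $\cF$ and on auxiliary randomness, but not on the variables of vertex $0$. We call a random vector $v$ \emph{spread} if $\E[vv^T\mid\cF]\preceq(C/N)\Id$, and a random matrix $\Gamma\succeq0$ \emph{spread} if $\E[\Gamma\mid\cF]\preceq(C/N)\Id$. For spread $v$ and $\cF$-measurable $X\succeq0$, one has $\E v^TXv\leq(C/N)\E\tr X$.

\begin{prop}\label{prop:linear}
Let $v$ be spread.
\begin{itemize}
\item[(i)] For each $R$, the positive part of $|\E_0e^{iv\cdot k}|-e^{-|v^R|^2/2}$ tends to zero.
\item[(ii)] If $\lim_{R\to\infty}\limsup_N\E|v-v^R|^2=0$, then $\E_0e^{iv\cdot k}-e^{-|v|^2/2}\to0$.
\end{itemize}
\end{prop}

\begin{proof}
Fix $\epsilon$, and take $L$ and an $\cF$-measurable $T$ from Lemma \ref{lem:columns}, with $T$ empty on the exceptional event. Since $v$ is spread and $\|y_j\|_0^2\to1$ in $L^1$,
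\begin{align*}
\E\|v\cdot k-Y(v)\|_0^2\leq C\|\kappa_1\|_{\rm HS}^2,\qquad\E\|Y(v_T)\|_0^2\leq C\epsilon+o(1),\qquad\E|v_T|^2\leq C\epsilon .
\end{align*}
At a cost of $O(\sqrt\epsilon)+o(1)$ in $L^1$, we may thus replace $v\cdot k$ by $Y(\tilde v)$ and $v$ by $\tilde v=v-v_T$.

Increasing $R$ only strengthens (i), so we may assume that $\PP(|v|>R)\leq\epsilon$. Round each coordinate of $\tilde v$ towards zero to get $u\in\delta N^{-1/2}\mathbb Z^N$. Then $u$ vanishes on $T$, and
\begin{align*}
|u-\tilde v|\leq\delta,\qquad|u^R|\geq|\tilde v^R|-\delta,\qquad|u-u^R|\leq|v-v^R| .
\end{align*}
The set $J$ of Lemma \ref{lem:skip} has $|u_J|\leq R\sqrt\delta$. Outside an event of probability $2\epsilon+o(1)$, Lemmas \ref{lem:columns} and \ref{lem:skip} therefore give
\begin{align*}
\left|\E_0e^{iY(\tilde v)}-e^{-|u^R|^2/2}\,\E_0e^{iY(u-u^R)}\right|\leq L\delta+LR\sqrt\delta+4\delta R^2 .
\end{align*}
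Letting $\delta\to0$ and then $\epsilon\to0$ proves (i). For (ii), use also $\|Y(u-u^R)\|_0\leq L|v-v^R|$, and choose $R$ large after $L$ and before $\delta$.
\end{proof}

For $\Gamma\succeq0$, let $t_R(\Gamma)=\sum_j\Gamma_{jj}\mathbf 1(\Gamma_{jj}\leq R/N)$ be the flat part of its trace.

\begin{lemma}\label{lem:quad}
Let $\Gamma$ be spread, with deterministic bounds $\tr\Gamma\leq C$ and $\|\Gamma\|\leq o(1)$. Put $Q=k^T\Gamma k$. Then $\PP(Q<t_R(\Gamma)-\epsilon)\to0$ for all $R,\epsilon>0$. If $\tr\Gamma-t_R(\Gamma)\to0$ for some $R$, then $Q-\tr\Gamma\to0$.
\end{lemma}

\begin{proof}
Let $\xi$ be an independent standard Gaussian vector, and fix $t>0$. The vector $v=\sqrt t\,\Gamma^{1/2}\xi$ is spread, and $\E_\xi e^{iv\cdot k}=e^{-tQ/2}$. Let $J=\{j:\Gamma_{jj}\leq R/N\}$. Given $\Gamma$, the variable $|v_J|^2$ has mean $t\,t_R(\Gamma)$ and variance at most $2t^2\|\Gamma\|\tr\Gamma\to0$. Its coordinates exceeding $R'/\sqrt N$ contribute at most $3t^2R^2/R'^2$ on average. Applying Proposition \ref{prop:linear}(i) at level $R'$, and letting $R'\to\infty$, gives
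\begin{align*}
\E_0e^{-tQ/2}\leq e^{-t\,t_R(\Gamma)/2}+o(1)
\end{align*}
in probability. By Markov's inequality, $\limsup_N\PP(Q<t_R(\Gamma)-\epsilon)\leq e^{-t\epsilon/2}$. As $t$ is arbitrary, the first claim follows.

Under the additional assumption, $(\tr\Gamma-Q)_+$ is bounded and tends to zero. Also
\begin{align*}
|\E(Q-\tr\Gamma)|=|\E\tr[(\cC-\Id)\Gamma]|\leq(C/N)\,\E\tr|\cC-\Id|\to0 .
\end{align*}
Hence $\E|Q-\tr\Gamma|\to0$.
\end{proof}

\section{The local semi-circle law along a Brownian path}\label{sec:local}

\begin{prop}\label{prop:local}
Let $E$ be uniform in $I$, let $K=K_N\to\infty$ with $K/N\to0$, and put $z=E+iK/N$. Then each of $m(z),\sigma(z),g(z),G_{11}(z)$ differs from $\msc(E)$ by a quantity tending to zero. For $\im g(z)$ and $\im G_{11}(z)$, the convergence also holds in $L^1$.
\end{prop}

Choose $b<2$ with $I\subset(-b,b)$, and let
\begin{align*}
\Omega=\{z:|\mathrm{Re}\,z|<b,\;K/N<\im z<2\}.
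\end{align*}
On $\overline\Omega$ we have $\im\msc\geq c_0$, with $c_0>0$ independent of $N$. Let $Z_t$ be a planar Brownian motion started at $i$, independent of everything else, and let $t_\Omega$ be its exit time from $\Omega$. Stopping such a path is a classical device in the theory of Hardy spaces \cite{bgsil}.

\begin{lemma}\label{lem:path}
For each real $\phi\in C_c^1(\mathbb C)$, we have $\sup_{t\leq t_\Omega}|\Delta_\phi(Z_t)|\to0$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{nev}) and the compact support of $\phi$, we have $|\nabla\Delta_\phi(z)|\leq C_\phi/\im z$. For each integer $l\geq-1$ with $2^l\leq N/K$, cover the layer $2^{-l-1}<\im z\leq2^{-l}$ of $\overline\Omega$ by $C_\epsilon2^l$ discs of radius $c_\epsilon2^{-l}$, on each of which $\Delta_\phi$ varies by less than $\epsilon$.

The path visits a given disc with probability at most $C2^{-l}$. Indeed, from that disc it has a fixed positive probability of first meeting the real axis in a certain interval of length $2^{-l}$, whereas from $i$ this has probability at most $2^{-l}/\pi$. Independently, by Lemma \ref{lem:site}, $|\Delta_\phi|>\epsilon$ at the centre of the disc with probability at most $C_\epsilon2^l/N$. The supremum therefore exceeds $2\epsilon$ with probability at most $\sum_lC_\epsilon2^l/N\leq C_\epsilon/K$.
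\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
\emph{Step 1: the starting point.} The matrix $G(i)/N$ is a linear combination of three matrices $\Gamma$ with $0\preceq\Gamma\preceq\Id/N$. Lemma \ref{lem:quad} gives $\sigma(i)-m(i)\to0$, and so $g(i)+1/(i+m(i))\to0$. By Lemma \ref{lem:site}, the empirical distribution of the $G_{jj}(i)$, which lie in the unit disc, concentrates at $-1/(i+m(i))$. Its mean is $m(i)$, so Eq.~(\ref{stab}) gives $m(i)\to\msc(i)$. Thus all four functions tend to $\msc(i)$ at $z=i$.

\emph{Step 2: stopping.} Define the continuous function
\begin{align*}
\Lambda(z)=|m(z)-\msc(z)|+\frac1N\sum_j|\im G_{jj}(z)-\im\msc(z)| .
\end{align*}
Stop the path when $\Lambda(Z_t)\geq c_0/4$ or at time $t_\Omega$, whichever comes first, and call the final point $z_*$. This point does not depend on vertex $0$ or on the labelling of the other vertices. We always have $|m(z_*)|\leq2$. By Step 1, $\Lambda(z_*)\leq c_0/4$ with probability tending to one. For any $f$ that is holomorphic on the upper half-plane, and may depend on $H^+$, optional stopping gives
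\begin{align}
\E_Zf(z_*)=f(i), \label{stop}
\end{align}
where $\E_Z$ averages over the path only.

Let $\Gamma=\im G(z_*)/N$. By Eq.~(\ref{stop}), $\E[\Gamma\mid\cF]=\im G(i)/N$, so $\Gamma$ is spread. Also $\tr\Gamma\leq2$ and $\|\Gamma\|\leq1/K$. Since $x\leq2|x-\im\msc|$ for $x>2$, we have $t_2(\Gamma)\geq c_0-2\Lambda(z_*)$. Lemma \ref{lem:quad} then shows that $\im\sigma(z_*)=k^T\Gamma k\geq c_0/4$ with probability tending to one. On this event $|g(z_*)|\leq4/c_0$. By Lemma \ref{lem:path} and exchangeability,
\begin{align}
\PP(|X|>R)\to0,\qquad\text{where }X=G_{11}(z_*),\quad R=8/c_0 . \label{rare}
\end{align}

\emph{Step 3: the exceptional sites carry no weight.} For $\epsilon>0$, the function $h(x)=x/(1-i\epsilon x)$ is holomorphic on the upper half-plane, where $|h(x)|\leq1/\epsilon$ and $|x-h(x)|\leq\epsilon|x|^2$. Applying Eq.~(\ref{stop}) to $G_{11}-h(G_{11})$ gives $|\E[X-h(X)]|\leq\epsilon$. Splitting according to whether $|X|>R$, and taking imaginary parts, we find
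\begin{align*}
\E[\im X\,\mathbf 1(|X|>R)]\leq\epsilon+\epsilon R^2+\epsilon^{-1}\PP(|X|>R).
\end{align*}
By Eq.~(\ref{rare}), and since $\epsilon$ is arbitrary, the left side tends to zero. So $\im X$ is uniformly integrable and $\tr\Gamma-t_R(\Gamma)\to0$. The second part of Lemma \ref{lem:quad} now gives $\im(\sigma-m)(z_*)\to0$.

\emph{Step 4: real parts.} For $t>0$, Eq.~(\ref{stop}) and Step 1 give
\begin{align}
\E e^{it(\sigma-m)(z_*)}=\E e^{it(\sigma-m)(i)}\to1 . \label{char}
\end{align}
The integrands are bounded by $e^{2t}$, and $\im(\sigma-m)(z_*)\to0$. Hence the characteristic function of $\mathrm{Re}(\sigma-m)(z_*)$ tends to $1$, and $(\sigma-m)(z_*)\to0$.

It follows that $g(z_*)-m_*\to0$, where $m_*=-1/(z_*+m(z_*))$. The variable $m_*$ is bounded and does not depend on vertex $0$. Lemma \ref{lem:path}, applied to a fine finite partition of unity, therefore gives $X-m_*\to0$. Using uniform integrability and averaging over sites, we get $\im m(z_*)-\im m_*\to0$, and so $\im(G_{11}-m)(z_*)\to0$.

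Repeating the argument of Eq.~(\ref{char}) with $G_{11}$ in place of $\sigma$ gives $X-m(z_*)\to0$. Thus $m(z_*)-m_*\to0$, and Eq.~(\ref{stab}) gives $m(z_*)-\msc(z_*)\to0$. All four functions are therefore asymptotically equal to $\msc$ at $z_*$. By uniform integrability, $\Lambda(z_*)\to0$.

\emph{Step 5: conclusion.} With probability tending to one, the path was not stopped early, and so $z_*=Z_{t_\Omega}$. This exit point is independent of $H^+$, and its law has a density on $I+iK/N$ that is bounded below uniformly in $N$. This proves convergence in probability. Moreover,
\begin{align*}
\E\im G_{11}(Z_{t_\Omega})=\E\im G_{11}(i)\to\im\msc(i)=\E\im\msc(Z_{t_\Omega}),
\end{align*}
and the same holds for $g$. Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

Since $K_N$ may grow arbitrarily slowly, the conclusions also hold in the iterated limit $N\to\infty$, then $K\to\infty$.

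\begin{lemma}\label{lem:ui}
For fixed $\zeta$ with $\im\zeta>0$, the variables $\im G_{11}(E+\zeta/N)$ and $\im g(E+\zeta/N)$ are uniformly integrable.
\end{lemma}

\begin{proof}
It suffices to take $\zeta=i$. Let $f_y(E)$ be the imaginary part of either function at $E+iy/N$, and let $y\geq2$. Comparing Poisson kernels gives
\begin{align*}
f_1(E)\leq3yf_y(E')\ \text{ if }|E-E'|\leq\frac yN,\qquad\frac Ny\int_{|E-E'|\leq y/N}f_1(E)\,dE\leq Cf_y(E').
\end{align*}
For a slightly larger interval $I'$ and large $N$, Fubini's theorem gives
\begin{align*}
\int_If_1\mathbf 1(f_1>6y)\leq C\int_{I'}f_y\mathbf 1(f_y>2)\leq2C\int_{I'}|f_y-\im\msc| .
\end{align*}
By Proposition \ref{prop:local}, the expectation of the right side vanishes as $N\to\infty$ and then $y\to\infty$.
\end{proof}

\section{The microscopic limit}\label{sec:micro}

We now prove that (B) implies (C). We work with limits of random Nevanlinna functions, as in Refs.~\cite{aw,bh}. The limiting effect of vertex $0$ is one step of the bead process \cite{nv}. Gaussian eigenvector data and resampling were used to obtain loop equations for regular graphs in Ref.~\cite{hhw}.

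It is enough to prove the convergence for $H^+$. Indeed, our hypotheses are unchanged if $F_{N+1}$ is used in place of $F_N$. Then $H^+$ is the matrix of size $N+1$ multiplied by $1+O(1/N)$, if we rescale the diagonal accordingly. This factor changes the law of $E$ by $o(1)$ in total variation, and the microscopic scale by $1+o(1)$.

\subsection{Gaussian weights}

Evaluate $m$, $\sigma$, $g$ and $N^{-1}\tr G^+$ at $E+\zeta/N$, and regard them as functions of $\zeta$. By Proposition \ref{prop:local} and Eq.~(\ref{schur}), they are tight. Pass to a subsequence along which they converge in law, jointly with $E$, to Nevanlinna functions $M$, $S$, $\gamma$ and $M^+$. Then
\begin{align}
\gamma=-\frac1{E+S},\qquad M^+=M+\frac{\gamma'}\gamma,\qquad|M^+(\zeta)-M(\zeta)|\leq\frac1{\im\zeta}. \label{limit}
\end{align}
At $\zeta=iy$, all four tend to $\msc(E)$ in probability as $y\to\infty$. In particular, they have positive imaginary parts and no linear terms. The measures $\mu_M=\sum_j\delta_{x_j}$ and $\mu_{M^+}$ are sums of unit masses, being vague limits of such sums.

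Let $\varphi\geq0$ be continuous with compact support, and put $\Gamma=\varphi(N(H-E))$. Averaging over $E$ shows that $\Gamma$ is spread. Since $N\Gamma_{11}\leq C_\varphi\im G_{11}(E+i/N)$, Lemma \ref{lem:ui} shows that $v=\Gamma^{1/2}\xi$ satisfies the hypothesis of Proposition \ref{prop:linear}(ii). Averaging its conclusion over $\xi$ gives
\begin{align*}
\E_0e^{-k^T\Gamma k/2}-\det(\Id+\Gamma)^{-1/2}\to0 .
\end{align*}
In the limit, this reads
\begin{align*}
\E\Big[e^{-\frac12\int\varphi\,d\mu_S}\Bigm|E,M\Big]=\prod_j(1+\varphi(x_j))^{-1/2}.
\end{align*}
We may therefore write $\mu_S=\sum_jW_j\delta_{x_j}$, where the $W_j$ are i.i.d. squared standard Gaussians, independent of $(E,M)$. With $r_j(\zeta)=1/(x_j-\zeta)$, it follows that
\begin{align}
S(\zeta)=M(\zeta)+\sum_j(W_j-1)r_j(\zeta). \label{bead}
\end{align}
To see this, note that the series converges in $L^2$ given $(E,M)$, with variance $2\im M(\zeta)/\im\zeta$. The two sides of Eq.~(\ref{bead}) have the same increments in $\zeta$, and the same limit in probability at $i\infty$.

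\subsection{Using exchangeability}

Let $\cG$ be generated by $(E,M^+)$. We claim that
\begin{align}
\E[\gamma(\zeta)\mid\cG]=M^+(\zeta). \label{cond}
\end{align}
At finite $N$, the mean of $G^+_{00}$ given $E$ and the eigenvalues of $H^+$ is $\tr G^+/(N+1)$. By Lemma \ref{lem:ui}, the imaginary part of this identity passes to the limit. Hence $\E[\mu_\gamma\mid\cG]=\mu_{M^+}$, so that Eq.~(\ref{cond}) holds for increments and derivatives in $\zeta$. It remains to establish integrability and to identify an additive constant.

Choose a smooth $\theta:\mathbb C\to[0,1]$, supported in the unit disc and equal to $1$ near $0$. Put
\begin{align*}
\theta_y=\theta\big(4[M^+(iy)-\msc(E)]/c_0\big),\qquad A_y=\{|M(iy)-\msc(E)|\leq c_0/2\}.
\end{align*}
Then $\theta_y\to1$ as $y\to\infty$. For $y\geq4/c_0$, Eq.~(\ref{limit}) shows that $A_y$ holds on the support of this cut-off.

On $A_y$, we have $\im S(iy)=\sum_jW_jp_j$ with $0\leq p_j\leq1/y$ and $\sum_jp_j\geq c_0/2$. Its Laplace transform given $(E,M)$ is
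\begin{align*}
\prod_j(1+2tp_j)^{-1/2}\leq(1+2t/y)^{-c_0y/4},
\end{align*}
by concavity of the logarithm. The right side decreases with $y$. Since $|\gamma|\leq1/\im S$, integration against $t^7$ gives
\begin{align}
\E\big[|\gamma(iy)|^8\mathbf 1(A_y)\big]\leq C\quad\text{for all large }y. \label{negmom}
\end{align}
Thus every $\gamma(\zeta)$ is integrable on each $\cG$-measurable event $\{\theta_y>0\}$, and these events exhaust the space. So $d=\E[\gamma(\zeta)\mid\cG]-M^+(\zeta)$ is well defined, and it does not depend on $\zeta$. By Eq.~(\ref{negmom}),
\begin{align*}
\theta_yd=\E\big[\theta_y\,(\gamma(iy)-M^+(iy))\mid\cG\big]\to0\quad\text{in }L^1 .
\end{align*}
Hence $d=0$, which proves Eq.~(\ref{cond}).

\subsection{Integration by parts}

Put $\varrho=\pi\rho_{\rm sc}(E)=\sqrt{1-E^2/4}$, and define
\begin{align*}
s(w)=\frac{M^+(w/\varrho)+E/2}{\varrho}.
\end{align*}
The measure $\mu_s$ is the limit of the rescaled eigenvalues of $H^+$. Fix a non-real $w$ and let $\zeta=w/\varrho$. Let $\Phi_0$ be a smooth function of $s(w)$ and finitely many other values of $s$, vanishing when $|s(w)|$ is large. On its support, all the values involved are bounded.

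Set $\Phi=\theta_y\Phi_0$. This is a function of $E$ and of finitely many values $M^+(\zeta_l)$. We count the conjugate values $M^+(\bar\zeta_l)$ as separate variables, and write $\partial_l$ for the Wirtinger derivatives.

A squared standard Gaussian satisfies $\E[(W-1)f(W)]=2\E[Wf'(W)]$. From Eqs.~(\ref{limit}) and (\ref{bead}),
\begin{align*}
\frac{\partial\gamma}{\partial W_j}=\gamma^2r_j,\qquad\frac{\partial M^+}{\partial W_j}=(\gamma r_j)',\qquad\gamma(\zeta)\gamma(\zeta')\sum_jW_jr_j(\zeta)r_j(\zeta')=\frac{\gamma(\zeta)-\gamma(\zeta')}{\zeta-\zeta'} .
\end{align*}
Integrating by parts in each $W_j$, given $(E,M)$, and summing over $j$, we obtain
\begin{align}
\E\big[(S-M)(\zeta)\,\gamma(\zeta)\,\Phi\big]=2\,\E\big[\gamma'(\zeta)\Phi\big]+2\sum_l\E\big[\cD\gamma(\zeta,\zeta_l)\,\partial_l\Phi\big]. \label{ibp}
\end{align}
Here everything is supported on $A_y$. There, the series (\ref{bead}) converges in $L^2$, and the sums of derivatives are dominated by a constant times $|\gamma(iy)|^2\im S(iy)$. Equation (\ref{negmom}) therefore justifies the exchange of sums and expectations.

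By Eq.~(\ref{limit}), $(S-M)\gamma=-1-(E+M^+)\gamma+\gamma'$. So Eq.~(\ref{ibp}) becomes
\begin{align*}
\E\Big[\big(1+(E+M^+(\zeta))\gamma(\zeta)+\gamma'(\zeta)\big)\Phi\Big]+2\sum_l\E\big[\cD\gamma(\zeta,\zeta_l)\,\partial_l\Phi\big]=0 .
\end{align*}
This is affine in $\gamma$, with bounded $\cG$-measurable coefficients. By Eq.~(\ref{cond}), we may replace $\gamma$ by $M^+$.

Now let $y\to\infty$. By Eq.~(\ref{nev}), the terms in which $\theta_y$ is differentiated are $O(1/y)$, and all the other terms are bounded. The argument is unaffected if $\Phi$ is multiplied by the bounded factor $\varrho^{-2}$. Doing so, and changing variables to $s$, we arrive at
\begin{align}
\E\Big[\big(s(w)^2+1+s'(w)\big)\Phi_0\Big]+2\sum_l\E\Big[\cD s(w,w_l)\frac{\partial\Phi_0}{\partial s(w_l)}\Big]=0 . \label{cutloop}
\end{align}

\subsection{Identification of the limit}

We first check that $X=s(w)$ has all moments. Suppose that $\E|X|^{2p}<\infty$ for some integer $p\geq0$. In Eq.~(\ref{cutloop}), take $\Phi_0=\bar X^2|X|^{2p}\Theta^2$ with $\Theta=\theta(X/R)$. Its gradient is at most $C|X|^{2p+1}\Theta$, uniformly in $R$. Equation (\ref{nev}) gives
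\begin{align*}
\E\big[|X|^{2p+4}\Theta^2\big]\leq C\,\E\big[(1+|X|)|X|^{2p+2}\Theta^2\big]+C\,\E\big[|X|^{2p+2}\Theta\big].
\end{align*}
By Young's inequality, the right side is at most half the left side plus $C'(1+\E|X|^{2p})$. Letting $R\to\infty$ gives $\E|X|^{2p+4}<\infty$. By induction, all moments are finite.

We may now take $\Phi_0=\Theta\prod_js(w_j)$ and let $R\to\infty$. This gives Eq.~(\ref{loop}), so $\mu_s$ is the $\mathrm{Sine}_1$ process. As the subsequence was arbitrary, the eigenvalue part of (C) holds for $H^+$, and hence also for $H$.

It remains to identify the intensities. The eigenvalue statement for $H$ holds for every subinterval of $I$. So the points $\varrho x_j$ form a $\mathrm{Sine}_1$ process that is independent of $E$. Together with $E$, they determine $M$, because $M(iy)\to\msc(E)$. By Eqs.~(\ref{limit}) and (\ref{bead}), the law of $(E,M^+,\gamma)$ is therefore the same for every mean-field ensemble satisfying (B). After rescaling the positions by $\varrho$, the pair $(\mu_{M^+},\mu_\gamma)$ is the limit of $\Xi_N$ for $H^+$, with the intensities read at vertex $0$. The GOE is one such ensemble, so this limit is $\Xi_{\rm GOE}$. This proves (C).

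\section{Completion of Theorem \ref{thm:main} and its corollaries}\label{sec:rest}

\emph{(C) implies (A).} Take a continuous, compactly supported $\varphi\geq0$ with $\int\varphi=1$. By (C) and Fatou's lemma, $\liminf\E\sum_\nu\varphi(x_\nu)\geq1/\pi$. On averaging over $E$, a single eigenvalue contributes at most $(1+o(1))/(\pi N|I|\min_I\rho_{\rm sc})$, and it contributes nothing unless it lies within $O(1/N)$ of $I$. The mean eigenvalue distributions are tight by Eq.~(\ref{norm}), and any limit point $\mu$ thus satisfies $\mu(I)\geq|I|\min_I\rho_{\rm sc}$ for every $I$. So $\mu$ dominates the semi-circle law. Both are probability measures, and hence they are equal. This completes the proof of Theorem \ref{thm:main}. \qed

\medskip
\emph{Corollary \ref{cor:graph}.} It suffices to show that (B) implies the mean-field condition. Here $k_{12}^2-1=(1-2p)k_{12}/\sqrt{p(1-p)}$, so $\epsilon_{\rm mf}\leq C\|\kappa\|_{\rm op}$. This tends to zero by Lemma \ref{lem:split}, whose proof did not use the mean-field condition. \qed

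\medskip
\emph{Corollary \ref{cor:four}.} With zero diagonal, counting closed walks gives
\begin{align*}
\frac1N\E\tr H^4=\Big(1-\frac1N\Big)\Big[\alpha_4+\Big(1-\frac2N\Big)(2+2\alpha_{\rm het})+\Big(1-\frac2N\Big)\Big(1-\frac3N\Big)\alpha_\square\Big].
\end{align*}
If the corollary failed, there would be a sequence of counterexamples with $\delta\to0$. Along it, the three non-negative parameters would tend to zero. The two quantities in (B) are at most $\alpha_4/\epsilon^2$ and $(\alpha_{\rm het}+\alpha_\square)^{1/2}$. Theorem \ref{thm:main} would then give (C), which is a contradiction. \qed

\medskip
\emph{Triangles and four-cycles.} We have $\alpha_{\rm cyc}=\sqrt N\tr\kappa^3$ and $\alpha_\square=N\tr\kappa^4$. Since $\tr\kappa^2\leq1$, Cauchy--Schwarz gives $\alpha_{\rm cyc}^2\leq\alpha_\square$. Triangles alone would not suffice. For even $N$, attach $N$ independent signs $\varepsilon_{il}$ to each vertex, and let $k_{ij}=N^{-1/2}\sum_l(-1)^l\varepsilon_{il}\varepsilon_{jl}$. Then $\alpha_{\rm cyc}=\alpha_{\rm het}=0$ and $\alpha_4\leq3/N$. However, $\kappa$ has $N$ eigenvalues of modulus $N^{-1/2}$. By Lemma \ref{lem:split}, (B) fails, and so does the semi-circle law.

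\section{Compressibility and the local density of states}

We prove Theorem \ref{thm:long}, assuming only Eqs.~(\ref{model}) and (\ref{norm}). The upper bound is an Efron--Stein inequality \cite{es}. The lower bound comes from controlling second differences.

\subsection{The two-sided bound}

Let $\E_i$ integrate out $U_i$ and all the $U_{ij}$, and let $\delta_i=1-\E_i$. In the Hoeffding decomposition of $\cI$, let $w_n$ be the total squared norm of the components whose variables touch exactly $n\geq1$ vertices. The operator $\delta_i$ projects onto the components touching vertex $i$. Hence
\begin{align}
\sum_nw_n=\Var\cI,\qquad\sum_nnw_n=N\,\E(\delta_1\cI)^2,\qquad\sum_nn(n-1)w_n=\sum_{i\neq j}\E(\delta_i\delta_j\cI)^2 . \label{hoeff}
\end{align}
The identity $G_{ii}=\det(H^{(i)}-z)/\det(H-z)$ gives $\cI-\cI^{(i)}=\vartheta_i$, the branch of the argument being fixed by letting $z\to i\infty$. Therefore $\delta_i\cI=\delta_i\vartheta_i$, and
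\begin{align}
\sum_nnw_n=N\big[\Var\vartheta_1-\Var(\E_1\vartheta_1)\big]. \label{first}
\end{align}
This proves the upper bound in Eq.~(\ref{twosided}).

Next we show that $\Var(\E_1\vartheta_1)\to0$. For real $\phi\in C_c^1(\mathbb C)$ and fixed $z$, Eq.~(\ref{delete}) shows that deleting a vertex changes $N^{-1}\sum_j\phi(G_{jj})$ by $O(1/N)$. The first two identities in Eq.~(\ref{hoeff}), applied to this average, show that its variance is $O(1/N)$. By Lemma \ref{lem:site}, with vertex $1$ as the extra vertex, $\Var\E_1\phi(G_{11})\to0$. Now $|G_{11}|\leq1/\eta$, and $\E|G_{11}|^{-1}$ is bounded by Eq.~(\ref{schur}). So $\arg G_{11}$ can be approximated in $L^2$, uniformly in $N$, by such functions $\phi(G_{11})$. The claim follows.

For the second differences, $\delta_i\delta_j\cI=\delta_i\delta_j(\vartheta_i-\vartheta_i^{(j)})$. We have $G_{ii}^{(j)}/G_{ii}=1-G_{ij}^2/(G_{ii}G_{jj})$, and the principal argument satisfies $|\arg(1-x)|\leq\pi|x|$. Writing $a_i=(a_{ij})_{j\neq i}$, we obtain
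\begin{align*}
\frac1\pi\sum_{i\neq j}\big|\arg G_{ii}-\arg G_{ii}^{(j)}\big|\leq\sum_{i\neq j}\frac{|G_{ij}|^2}{|G_{ii}G_{jj}|}\leq\sum_{i\neq j}\frac{|G_{ij}|^2}{|G_{ii}|^2}=\sum_i|G^{(i)}a_i|^2\leq\frac1{\eta^2}\sum_i|a_i|^2 .
\end{align*}
The right side has mean at most $N/\eta^2$. Since $|\vartheta_i-\vartheta_i^{(j)}|\leq2$, it follows that $\sum_nn(n-1)w_n\leq4N/\eta^2$. Also $\Var\vartheta_1\leq1$, so $\sum_nn^2w_n\leq N(1+4\eta^{-2})$. The inequality
\begin{align*}
\Big(\sum_nnw_n\Big)^2\leq\sum_nw_n\sum_nn^2w_n ,
\end{align*}
together with Eq.~(\ref{first}), gives the lower bound in Eq.~(\ref{twosided}).

\subsection{The equivalence}

The spectral measure of $H$ at site $1$ has a second moment of bounded mean. It follows that $\E\,\cI$ is of order $N$, and that these random measures are tight. Let $\mu$ be any subsequential limit in law, and let $f$ be its Stieltjes transform. Almost surely, $\mu$ has a finite second moment.

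By Eq.~(\ref{twosided}), $\chi\to0$ for all $E,\ell,\eta$ if and only if, for every such limit, all the differences $\arg f(z_+)-\arg f(z_-)$ are deterministic. Letting $\mathrm{Re}\,z_-\to-\infty$, where $f(z_-)\sim-1/z_-$, we see that this holds exactly when $\arg f$ is deterministic. The argument determines $f$ up to a positive factor, which is fixed by $\mu(\mathbb R)=1$. So the condition is that every limit $\mu$ be deterministic.

This in turn is equivalent to $\Var\im G_{11}(z)\to0$ for every $z$. By exchangeability, the quantity in Eq.~(\ref{uniform}) equals $\Var\im G_{11}(z)-\Var\im m(z)$, and the second term is $O(1/N)$ as shown above. This completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{wigner} E. P. Wigner, Ann. Math. \textbf{67}, 325 (1958).
\bibitem{mehta} M. L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{haq} R. U. Haq, A. Pandey, and O. Bohigas, Phys. Rev. Lett. \textbf{48}, 1086 (1982).
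\bibitem{bgs} O. Bohigas, M. J. Giannoni, and C. Schmit, Phys. Rev. Lett. \textbf{52}, 1 (1984).
\bibitem{taovu} T. Tao and V. Vu, Acta Math. \textbf{206}, 127 (2011).
\bibitem{eyy} L. Erd\H{o}s, H.-T. Yau, and J. Yin, Probab. Theory Relat. Fields \textbf{154}, 341 (2012).
\bibitem{aggarwal} A. Aggarwal, Probab. Theory Relat. Fields \textbf{173}, 375 (2019).
\bibitem{hly} J. Huang, B. Landon, and H.-T. Yau, J. Math. Phys. \textbf{56}, 123301 (2015).
\bibitem{eks} L. Erd\H{o}s, T. Kr\"uger, and D. Schr\"oder, Forum Math. Sigma \textbf{7}, e8 (2019).
\bibitem{bh} P. Bourgade and J. Huang, \emph{Loop equations characterize random matrix statistics}, arXiv:2607.07617.
\bibitem{hhw} Y. He, J. Huang, and X. Wang, \emph{Bulk universality of random regular graphs}, arXiv:2610.08127.
\bibitem{openai} OpenAI, \emph{GOE bulk universality for fixed-degree random regular graphs}, preprint (2026).
\bibitem{er} \emph{Bulk universality for Erd\H{o}s--R\'enyi graphs with diverging mean degree}, arXiv:2612.28928.
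\bibitem{baron} J. W. Baron, \emph{Classes of non-Gaussian random matrices: long-range eigenvalue correlations and non-ergodic extended eigenvectors}, arXiv:2503.14282.
\bibitem{metz} F. L. Metz and I. P\'erez Castillo, Phys. Rev. Lett. \textbf{117}, 104101 (2016).
\bibitem{aldous} D. J. Aldous, J. Multivariate Anal. \textbf{11}, 581 (1981); D. N. Hoover, \emph{Relations on probability spaces and arrays of random variables}, preprint (1979).
\bibitem{dj} P. Diaconis and S. Janson, \emph{Graph limits and exchangeable random graphs}, arXiv:0712.2749.
\bibitem{cheng} X. Cheng and A. Singer, Random Matrices Theory Appl. \textbf{2}, 1350010 (2013).
\bibitem{cgw} F. R. K. Chung, R. L. Graham, and R. M. Wilson, Combinatorica \textbf{9}, 345 (1989).
\bibitem{np} D. Nualart and G. Peccati, Ann. Probab. \textbf{33}, 177 (2005).
\bibitem{pisier} G. Pisier, \emph{Grothendieck's theorem, past and present}, Bull. Amer. Math. Soc. \textbf{49}, 237 (2012).
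\bibitem{bt} J. Bourgain and L. Tzafriri, Israel J. Math. \textbf{57}, 137 (1987).
\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces} (Springer, 1991).
\bibitem{bgsil} D. L. Burkholder, R. F. Gundy, and M. L. Silverstein, Trans. Amer. Math. Soc. \textbf{157}, 137 (1971).
\bibitem{aw} M. Aizenman and S. Warzel, Probab. Theory Relat. Fields \textbf{163}, 61 (2015).
\bibitem{nv} J. Najnudel and B. Vir\'ag, Probab. Theory Relat. Fields \textbf{179}, 589 (2021).
\bibitem{es} B. Efron and C. Stein, Ann. Statist. \textbf{9}, 586 (1981).
\end{thebibliography}

\end{document}
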